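\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calX}{{\cal X}}
\newcommand{\CG}{C_{\rm G}}
\newcommand{\Pv}{P_{\rm v}}
\newcommand{\Pm}{P_{\rm m}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{{\rm tr}}
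\newcommand{\re}{{\rm Re}}

\begin{document}

\title{Sharp Water-Filling Lower Bounds for Filtered Gaussian Channels Under
Memoryless Additive Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Shamai showed that on the memoryless Gaussian channel, pointwise
additive input constraints with volume exponent $v$ allow at least the rate of
a Gaussian input of power $\Pv=e^{2v}/(2\pi e)$. They left colored channels
open. We consider Gaussian channels with intersymbol interference and colored
noise, whose gain-to-noise ratio is any bounded, almost everywhere continuous
function of frequency. In discrete time, for memoryless constraints with
continuous costs (under mild growth and feasibility conditions), we prove that
the capacity of every such channel is at least its {\em water-filling} capacity
at power $\Pv$. For each such set of constraints, no larger power has this
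property. Thus, the volume exponent gives the exact worst-case price of the
constraints, over all filters and all signal-to-noise ratios. The proof rests
on a lower bound to the information carried by a correlated Gaussian vector
after a monotone nonlinearity. It also yields bounds for sliding-window
constraints and for arbitrary channel matrices.

In continuous time, with the constraints imposed ahead of the filter, we prove
a stronger water-filling bound for arbitrary memoryless constraints, finite
alphabets included. Here entropy power is replaced by a larger functional,
defined through the geometric mean of the volatility of a martingale. This
bound is best possible for a one-parameter family of constraints that lies
between the average-power and peak-power constraints. For that family, it gives
the capacity of the ideal low-pass channel up to a term that vanishes at high
signal-to-noise ratio.\\

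\noindent
{\bf Index Terms:} Gaussian channel, intersymbol interference, water-filling,
entropy power, volume exponent, peak-power constraint, martingale, outer
function.
\end{abstract}

\section{Introduction}

Under an average power constraint, the capacity of a Gaussian channel with a
linear filter and colored noise is given by water-filling
\cite{Gallager68}, \cite{HM88}. Actual transmitters are also limited in peak
amplitude, in mean absolute value, in sign, or in higher moments. For such
constraints, the memoryless channel is fairly well understood, starting with
the work of Smith \cite{Smith71}. Channels with memory are much harder. The
constraints are stated in the time domain and the channel is diagonal in the
frequency domain, so the input must be shaped in both domains at once.

Merhav and Shamai \cite{MS25} gave a unified treatment of pointwise additive
constraints, $\sum_t\phi_j(x_t)\le n\Gamma_j$, and of their sliding-window
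versions, on the memoryless channel. They evaluated the exponential growth rate
$v$ of the volume of the admissible set. The entropy power inequality (EPI)
then gives
\begin{equation}
\label{ms}
C\ge\frac12\log\left(1+\frac{\Pv}{\sigma^2}\right),\qquad
\Pv\dfn\frac{e^{2v}}{2\pi e},
\end{equation}
where $\sigma^2$ is the noise variance. The extension to colored Gaussian
channels is one of the problems listed at the end of their article.

The standard tools give only a partial answer. Let $g(f)$ be the gain-to-noise
ratio at frequency $f$. The EPI, like the bound of Shamai, Ozarow and Wyner
\cite{SOW91}, replaces $g$ by its geometric mean, and so it gives nothing when
the filter has a stopband. The inequality of Zamir and Feder \cite{ZF93} gives
the better bound $\frac12\int\log(1+\Pv g)$. Both use independent input
symbols, whose spectrum is flat. If the passband occupies a fraction $\beta$ of
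the frequencies, a flat spectrum loses a factor of $\beta$ in power, and this
loss is unbounded. In continuous time, the work initiated by Ozarow, Wyner and
Ziv \cite{OWZ88} (see \cite{PMS23}, \cite{MKS26} for recent progress) designs
signaling schemes for the particular case of peak-limited or bipolar inputs.
For matrix channels with amplitude constraints, see \cite{DGPS19} and its
references.

In this work, we show that full spectral shaping is possible at no cost beyond
the one already present in (\ref{ms}). Our results are the following.
\begin{enumerate}
\item In discrete time, under regular memoryless constraints, the capacity is at
least the water-filling capacity at power $\Pv$, for every bounded and almost
everywhere (a.e.) continuous $g$. For every such set of constraints, $\Pv$ is
the largest power with this property (Theorem \ref{thm1}).
\item Behind this result is a stronger single-letter bound, which also applies
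to sliding-window constraints (Theorem \ref{thm2}). There is an analogue for
arbitrary channel matrices with prescribed input marginals (Theorem
\ref{thm3}).
\item In continuous time, the water-filling bound holds for arbitrary memoryless
constraints, with entropy power replaced by a larger quantity that we call
{\em martingale power} (Theorem \ref{thm4}). We prove a matching converse for
one family of non-quadratic costs (Theorem \ref{thm5}). We do not claim that the
continuous-time bound is tight in general.
\end{enumerate}

The discrete-time proof adapts Rioul's transportation proof of the EPI
\cite{Rioul17}, which Rioul and Zamir \cite{RZ19} extended to the Zamir--Feder
inequality. In those works the transported Gaussian variables are independent,
whereas here they are correlated. The noiseless limit of our bound is a form of
the projection inequalities of Ball \cite{Ball91} and Barthe \cite{Barthe98}.
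The Gaussian comparison theorems of Aras and Courtade \cite{AC22} for
maximum-entropy couplings are also closely related. The martingale functional
used in continuous time has been studied in probability theory, in connection
with Aldous's problem of the most exciting game \cite{BB24}, \cite{GHPR}. Our
contribution there is to show that, for any terminal law, it is an achievable
water-filling power.

Section \ref{sec2} contains the notation, the model and the objective. Section
\ref{sec3} treats discrete time, and Section \ref{sec4} treats continuous time.
Section \ref{sec5} concludes. A technical reduction and the two converses are
proved in the appendices.

\section{Notation Conventions, Setup, and Objective}
\label{sec2}

\subsection{Notation Conventions}

Capital letters denote random variables and matrices, and boldface letters
denote vectors or signals. Logarithms are natural, $i=\sqrt{-1}$, and
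$\|\cdot\|$ is the Euclidean or $L^2$ norm. For a law $\mu$ on $\reals$,
$h(\mu)$ is the differential entropy and $N(\mu)=e^{2h(\mu)}/(2\pi e)$ is the
entropy power. For a random signal $\bU$ of finite mean energy, we write
$\calI(\bU)=I(\bU;\bU+\bZ)$, where $\bZ$ is independent white Gaussian noise of
unit (two-sided) spectral density.

Let $\Phi$ be the standard normal distribution function, and let $F_\mu$ be the
distribution function of $\mu$. The {\em compander} of $\mu$ is the
non-decreasing map $\Psi_\mu=F_\mu^{-1}\circ\Phi$, so that
$\Psi_\mu(G)\sim\mu$ for $G\sim\calN(0,1)$. Its derivative $\Psi_\mu'$ exists
a.e., and $\Psi_\mu'(G)$ is integrable if $\mu$ has finite variance. If
$h(\mu)$ is finite, differentiating $F_\mu\circ\Psi_\mu=\Phi$ gives
\begin{equation}
\label{logder}
\bE\log\Psi_\mu'(G)=h(\mu)-\tfrac12\log(2\pi e)=\tfrac12\log N(\mu).
\end{equation}

\subsection{Setup}

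After the noise has been whitened, a time-invariant Gaussian channel takes the
form
\begin{equation}
\bY=H\bX+\bZ,
\end{equation}
where $H$ is the filter with frequency response $\sqrt{g(f)}$, and $g$ is the
ratio between the power gain and the noise spectrum. The frequency $f$ ranges
over $\reals/\mathbb{Z}$ in discrete time and over $\reals$ in continuous time.
{\em Throughout, $g$ is even, bounded and a.e.\ continuous.} The input vanishes
outside a block of duration $T$, and the output is observed at all times. In
discrete time we also write $n$ for $T$.

The input takes values in a Borel set $\calX\subseteq\reals$, which expresses
hard limitations such as a peak constraint. In discrete time, it is
{\em admissible} if, in addition,
\begin{equation}
\sum_{t=m}^n\phi_j(x_{t-m+1},\ldots,x_t)\le n\Gamma_j,\qquad j=1,\ldots,k,
\end{equation}
where the $\phi_j$ are real Borel functions. The constraints are
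{\em memoryless} if $m=1$. In continuous time we consider only memoryless
constraints, $\int_0^T\phi_j(x(t))\dd t\le T\Gamma_j$, on inputs in $L^2[0,T]$.
As in \cite{MS25}, the capacity is defined by
\begin{equation}
C(\bGamma,g)\dfn\liminf_{T\to\infty}\ \sup\frac{\calI(H\bX)}{T},
\end{equation}
where $\bGamma=(\Gamma_1,\ldots,\Gamma_k)$ and the supremum is over inputs that
are admissible with probability one. The water-filling capacity is
\begin{equation}
\CG(P,g)\dfn\sup\left\{\frac12\int\log[1+S(f)g(f)]\dd f:\
S\ge0\mbox{ even},\ \int S=P\right\}.
\end{equation}
It is non-decreasing and continuous in $P$.

In discrete time, the {\em volume exponent} $v(\bGamma)$ is the limit of
$1/n$ times the logarithm of the volume of the admissible set, and
$\Pv(\bGamma)=e^{2v(\bGamma)}/(2\pi e)$. We call memoryless constraints
{\em regular} if the following three conditions hold.
\begin{enumerate}
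\item[(a)] $\calX$ is closed, and each $\phi_j$ is continuous and bounded from
below on $\calX$.
\item[(b)] $\phi_1(x)\ge c|x|^\alpha-c'$ on $\calX$, for some $\alpha,c>0$ and
some $c'$.
\item[(c)] Some compactly supported law $\mu$ on $\calX$ has finite differential
entropy and satisfies $\int\phi_j\dd\mu<\Gamma_j$ for all $j$.
\end{enumerate}
Condition (b) is automatic if $\calX$ is bounded. For regular constraints, the
maximum-entropy representation of \cite{MS25} reads
\begin{equation}
\label{maxent}
\Pv(\bGamma)=\sup\{N(\mu):\ \mu\mbox{ as in (c)}\}.
\end{equation}
A short proof under our assumptions is included in Appendix B.

\subsection{Objective}

We wish to know how much Gaussian power a set of constraints is worth on every
channel at once. Accordingly, we define the {\em equivalent power},
\begin{equation}
P^\star(\bGamma)\dfn\sup\{P:\ C(\bGamma,g)\ge\CG(P,g)\mbox{ for all }g\}.
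\end{equation}
Since $g$ can be scaled, this requirement covers every signal-to-noise ratio
(SNR). Our goal is to determine $P^\star(\bGamma)$ in discrete time and to bound
it from below in continuous time.

\section{Discrete-Time Channels}
\label{sec3}

\subsection{The Main Result}

\begin{theorem}
\label{thm1}
In discrete time, let the constraints be memoryless and regular. Then, for
every $g$,
\begin{equation}
\label{main}
C(\bGamma,g)\ge\CG(\Pv(\bGamma),g).
\end{equation}
For $g\equiv\gamma$, we have
$C(\bGamma,g)=\frac12\log[\gamma\Pv(\bGamma)]+o(1)$ as $\gamma\to\infty$.
Consequently,
\begin{equation}
P^\star(\bGamma)=\frac{e^{2v(\bGamma)}}{2\pi e}.
\end{equation}
\end{theorem}

The second assertion is the familiar high-SNR tightness of the EPI, and we prove
it in Appendix B. The substance of the theorem is (\ref{main}). We deduce it
from a stronger bound, which also allows constraints with memory.

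Let $\mu$ be a law on $\calX$ with finite variance. Let $S$ be an even spectral
density with $\int S=1$, and let $\{G_t\}$ be the zero-mean stationary Gaussian
process with this spectrum. The pair $(\mu,S)$ is called {\em feasible} if, for
every $j$, the function $|\phi_j(\Psi_\mu(z_1),\ldots,\Psi_\mu(z_m))|$ is
bounded a.e.\ by a polynomial, and
\begin{equation}
\label{feasible}
\bE\phi_j(\Psi_\mu(G_1),\ldots,\Psi_\mu(G_m))<\Gamma_j.
\end{equation}
For $\rho\ge0$ and $G\sim\calN(0,1)$, define
\begin{equation}
J_\mu(\rho)\dfn\sup_{b\ge0}\left\{\bE\log\left[1+b\sqrt{\rho}\,
\Psi_\mu'(G)\right]-\frac12\log(1+b^2)\right\}.
\end{equation}

\begin{theorem}
\label{thm2}
In discrete time, for any window length $m$, any feasible pair $(\mu,S)$ and any
$g$,
\begin{equation}
\label{Jbound}
C(\bGamma,g)\ge\int J_\mu(S(f)g(f))\dd f\ge
\frac12\int\log[1+N(\mu)S(f)g(f)]\dd f.
\end{equation}
\end{theorem}

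For $m=1$, condition (\ref{feasible}) does not involve $S$. We may therefore
maximize (\ref{Jbound}) over all $S$ and over all $\mu$ as in (c). In view of
(\ref{maxent}), this proves (\ref{main}). Three comments are in order before the
proof of Theorem \ref{thm2}.\\

\noindent
1. {\em The input.} The bound is achieved by passing a Gaussian multicarrier
signal through the memoryless compander $\Psi_\mu$. Treating the nonlinear
distortion as noise would give a rate that saturates at high SNR. According to
(\ref{Jbound}), the compander is never worse than a linear amplifier whose gain
is the geometric mean of its slope.\\

\noindent
2. {\em The two bounds in (\ref{Jbound}).} The first bound remains useful when
$N(\mu)=0$, as for a clipped Gaussian signal. Taking
$b=\sqrt\rho\,\bE\Psi_\mu'(G)$ gives
$J_\mu(\rho)\ge\frac\rho2[\bE\Psi_\mu'(G)]^2-o(\rho)$. At low SNR, the geometric
mean of the slope is thus replaced by its arithmetic mean.\\

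\noindent
3. {\em Theorem \ref{thm1} requires memoryless constraints.} Consider the
constraints $\sum x_t^2\le nP$ and $\sum x_tx_{t-1}\le0$. By the symmetry
$x_t\mapsto(-1)^tx_t$, they retain half the volume of the ball, and so $\Pv=P$.
They also imply $\sum(x_t+x_{t-1})^2\le2nP$. Hence the power in the band
$|f|\le f_0$ is at most $P/(2\cos^2\pi f_0)$, and (\ref{main}) fails for a
narrow low-pass filter. For $m\ge2$, one must keep the restriction
(\ref{feasible}) on the first $m-1$ correlations of $S$.

\subsection{Three Lemmas}

The first lemma is the main step.

\begin{lemma}
\label{lem1}
Let $\bG\sim\calN(0,K)$ in $\reals^n$, with $K_{tt}=1$ for all $t$. Let
$X_t=\Psi_t(G_t)$, where each $\Psi_t$ is non-decreasing and $\bE X_t^2<\infty$,
and let $D={\rm diag}\{\Psi_t'(G_t)\}$. Let $H$ and $L$ be real matrices of the
same size, with $n$ columns, such that all principal minors of $M=KL^{\sf T}H$
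are non-negative. Then,
\begin{equation}
\calI(H\bX)\ge\bE\log\det(I+DM)-\frac12\log\det(I+LKL^{\sf T}).
\end{equation}
\end{lemma}

\noindent
{\em Proof.} Put $\Sigma=I+LKL^{\sf T}$ and $\bV=\Sigma^{-1}(L\bG+\bZ)$, so that
$\bV\sim\calN(0,\Sigma^{-1})$. The vectors
\begin{equation}
\bG'=\bG-KL^{\sf T}\bV,\qquad \bZ'=\bZ-\bV
\end{equation}
are uncorrelated with $\bV$, and hence jointly independent of it. Given
$(\bG',\bZ')$, the output is $\bY=F(\bV)$, where
\begin{equation}
F(\bv)=H\Psi(KL^{\sf T}\bv+\bG')+\bv+\bZ'
\end{equation}
and $\Psi$ acts coordinatewise. For any $\bv$ and $\tilde{\bv}$,
\begin{equation}
F(\bv)-F(\tilde{\bv})=(I+H\tilde DKL^{\sf T})(\bv-\tilde{\bv}),
\end{equation}
where $\tilde D$ is the diagonal matrix of the non-negative difference quotients
of the $\Psi_t$ (with $0/0=0$). Writing $M_{\cal A}$ for the principal submatrix
indexed by ${\cal A}$, we have
\begin{equation}
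\label{minors}
\det(I+H\tilde DKL^{\sf T})=\det(I+\tilde DM)=
\sum_{{\cal A}\subseteq\{1,\ldots,n\}}\det M_{\cal A}
\prod_{t\in{\cal A}}\tilde D_{tt}\ge1.
\end{equation}
Therefore, $F$ is one-to-one. With probability one, every $\Psi_t$ is
differentiable at $G_t$, and then $F$ is differentiable at $\bV$, with Jacobian
determinant $\det(I+DM)\ge1$. The change-of-variables formula holds for an
injective map on a measurable set at whose points it is differentiable
\cite[Theorem 263D]{Fremlin}. Thus,
\begin{equation}
h(\bY)\ge h(\bY|\bG',\bZ')=h(\bV)+\bE\log\det(I+DM).
\end{equation}
Since $h(\bV)=h(\bZ)-\frac12\log\det\Sigma$, the lemma follows. $\Box$\\

The second lemma separates the time-domain matrix $D$ from the frequency-domain
matrix $M$.

\begin{lemma}
\label{lem2}
Let $D={\rm diag}\{d_1,\ldots,d_n\}$ with $d_t\ge0$. Let $M$ be a symmetric
circulant matrix with non-negative eigenvalues $\lambda_1,\ldots,\lambda_n$.
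Then,
\begin{equation}
\log\det(I+DM)\ge\frac1n\sum_{t=1}^n\sum_{\ell=1}^n\log(1+d_t\lambda_\ell).
\end{equation}
\end{lemma}

\noindent
{\em Proof.} By continuity, we may assume that all $d_t>0$. The Golden--Thompson
inequality \cite[Section IX.3]{Bhatia} states that
$\tr\,e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A$ and $B$. Since $e^{-sM}$ has a
constant diagonal, for $s>0$ we get
\begin{equation}
\tr\,e^{-s(D^{-1}+M)}\le\tr\left(e^{-sD^{-1}}e^{-sM}\right)
=\frac1n\sum_{t,\ell}e^{-s(1/d_t+\lambda_\ell)}.
\end{equation}
The identity $\log a=\int_0^\infty(e^{-s}-e^{-sa})\dd s/s$ now gives
$\log\det(D^{-1}+M)\ge\frac1n\sum_{t,\ell}\log(1/d_t+\lambda_\ell)$. It remains
to add $\log\det D$ to both sides. $\Box$\\

The third lemma holds in both discrete and continuous time. It allows us to use
circular convolution and to impose the constraints in expectation. Let $H_\circ$
act on signals of duration $T$ by multiplying the $\ell$th Fourier coefficient
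by $\sqrt{g(\ell/T)}$. The proof is in Appendix A.

\begin{lemma}
\label{lem3}
Let $g$ be continuous, and compactly supported in the continuous-time case. For
every large $T$, let $\bX$ be an $\calX$-valued random signal of duration $T$,
with $\bE X(t)^2$ bounded uniformly in $t$ and $T$. Suppose that in a
concatenation of independent copies of $\bX$, the $j$th cost accumulated over
one block is absolutely integrable and has mean smaller than $T\Gamma_j$, for
every $j$. If $\bar{\bX}$ is a signal of the same duration with
$\bE\|\bX-\bar{\bX}\|^2=o(T)$, then
\begin{equation}
C(\bGamma,g)\ge\limsup_{T\to\infty}\frac{\calI(H_\circ\bar{\bX})}{T}.
\end{equation}
\end{lemma}

The assumption on $g$ entails no loss of generality in our lower bounds. If
$\tilde g\le g$, then the channel $\tilde g$ is a degraded version of the
channel $g$. Moreover, an a.e.\ continuous $g$ is the a.e.\ limit of an
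increasing sequence of even, continuous, compactly supported minorants. The
bounds pass to this limit by Fatou's lemma.

\subsection{Proof of Theorem \ref{thm2}}

The function $J_\mu$ is non-negative and lower semicontinuous, being a supremum
of continuous functions. The left side of (\ref{feasible}) is continuous in the
non-singular covariance matrix of $(G_1,\ldots,G_m)$, by dominated convergence.
By Fatou's lemma, we may therefore assume that $g$ is continuous and that $S$ is
continuous and positive.

Let $K$ be the $n\times n$ circulant matrix with eigenvalues
$S_\ell=c_nS(\ell/n)$, where $c_n\to1$ is chosen so that $K_{tt}=1$. Let
$\bG\sim\calN(0,K)$ and $X_t=\Psi_\mu(G_t)$. The correlations of $\bG$ at lags
smaller than $m$ converge to those of $S$. The windows that straddle two blocks
contribute $O(1)$ to the mean cost. Hence Lemma \ref{lem3} applies, with
$\bar{\bX}=\bX$.

Write $g_\ell=g(\ell/n)$, choose numbers $b_\ell=b_{-\ell}\ge0$, and let $L$ be
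circulant with eigenvalues $b_\ell/\sqrt{S_\ell}$. Then $M=KL^{\sf T}H_\circ$ is
symmetric and circulant, with eigenvalues $b_\ell\sqrt{S_\ell g_\ell}\ge0$. The
eigenvalues of $LKL^{\sf T}$ are $b_\ell^2$. Lemmas \ref{lem1} and \ref{lem2}
give
\begin{equation}
\calI(H_\circ\bX)\ge\sum_{\ell=1}^n\left\{\bE\log\left[1+
b_\ell\sqrt{S_\ell g_\ell}\,\Psi_\mu'(G)\right]
-\frac12\log(1+b_\ell^2)\right\}.
\end{equation}
Optimizing over $\{b_\ell\}$, dividing by $n$ and letting $n\to\infty$, we
obtain the first inequality in (\ref{Jbound}).

For the second inequality, we may assume that $N(\mu)>0$. The function
$u\mapsto\log(1+e^u)$ is convex. By Jensen's inequality and (\ref{logder}),
\begin{equation}
\bE\log\left[1+b\sqrt\rho\,\Psi_\mu'(G)\right]\ge
\log\left[1+b\sqrt{\rho N(\mu)}\right].
\end{equation}
The choice $b=\sqrt{\rho N(\mu)}$ gives
$J_\mu(\rho)\ge\frac12\log[1+\rho N(\mu)]$. $\Box$

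\subsection{Arbitrary Channel Matrices}

Time invariance was used to make $M$ positive semidefinite. For a general
matrix, the optimality conditions of the Gaussian problem supply what is needed.

\begin{theorem}
\label{thm3}
Let $H$ be any real matrix with $n$ columns, and let $\mu_1,\ldots,\mu_n$ have
finite variances and finite differential entropies. There is a random vector
$\bX$, with $X_t\sim\mu_t$ for all $t$, such that
\begin{equation}
\calI(H\bX)\ge\max\left\{\frac12\log\det(I+HKH^{\sf T}):\
K\succeq0,\ K_{tt}\le N(\mu_t)\mbox{ for all }t\right\}.
\end{equation}
\end{theorem}

\noindent
{\em Proof.} Discard the zero columns of $H$, and rescale so that $N(\mu_t)=1$.
Let $K$ be a maximizer. Increasing its diagonal does no harm, so we may take
$K_{tt}=1$. Put $R=H^{\sf T}H$ and $Q=H^{\sf T}(I+HKH^{\sf T})^{-1}H$, and note
that $Q(I+KR)=R$. The Karush--Kuhn--Tucker conditions give a diagonal matrix
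$\Lambda\succeq Q$ with $K\Lambda=KQ$. Its diagonal entries are positive, since
those of $Q$ are. We obtain $K\Lambda(I+KR)=KR$, that is,
$(I-K\Lambda)(I+KR)=I$. Hence, for $M=KR$, the matrix
\begin{equation}
\Lambda^{1/2}M\Lambda^{-1/2}=(I-\Lambda^{1/2}K\Lambda^{1/2})^{-1}-I
\end{equation}
is symmetric. Its eigenvalues are those of $KR$, which are non-negative, and it
has the same principal minors as $M$. These minors are therefore non-negative.

Apply Lemma \ref{lem1} with $L=H$ and $\Psi_t=\Psi_{\mu_t}$. By the expansion
(\ref{minors}), $\log\det(I+DM)$ is a convex function of
$(\log D_{11},\ldots,\log D_{nn})$. This vector has mean zero by (\ref{logder}).
Thus, $\bE\log\det(I+DM)\ge\log\det(I+M)=\log\det(I+HKH^{\sf T})$, and the
theorem follows. $\Box$\\

In particular, let $\mu_t$ be uniform on $[-A_t,A_t]$. On every matrix channel,
the amplitude limits $|x_t|\le A_t$ then allow at least the capacity under the
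per-antenna power limits $2A_t^2/(\pi e)$, and at most the capacity under the
limits $A_t^2$. The gap of 6.3 dB does not depend on the dimensions, the rank or
the conditioning of $H$. The scalar channel shows that the constant $2/(\pi e)$
cannot be increased.

\subsection{Some Examples}

\noindent
{\bf Example 1 -- Peak and average power.} Let $\calX=[-A,A]$, $\phi_1(x)=x^2$
and $\Gamma_1=P$. By \cite[Example 1]{MS25}, $\Pv=\lambda(A^2/P)\cdot P$, where
\begin{equation}
\lambda(u)=\inf_{s>0}\frac{e^{s-1}}{s}\left[2\Phi(\sqrt{us})-1\right]^2.
\end{equation}
Theorem \ref{thm1} gives, for every $g$,
\begin{equation}
\CG(\lambda(A^2/P)P,g)\le C(\bGamma,g)\le\CG(P,g).
\end{equation}
It also shows that $\lambda(A^2/P)$ is the exact worst-case power loss caused by
the peak constraint. If $A^2\ge3P$, uniform laws show that
$\lambda\ge6/(\pi e)$. The capacity is then determined to within 1.53 dB, for
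every filter and every SNR. $\Box$\\

\noindent
{\bf Example 2 -- Absolute value and optical intensity.} For $\calX=\reals$ and
$\phi_1(x)=|x|$, the entropy is maximized by the Laplace law, and so
$P^\star=2e\Gamma^2/\pi$. For $\calX=[0,\infty)$ and $\phi_1(x)=x$, it is
maximized by the exponential law, and so $P^\star=e\Gamma^2/(2\pi)$. $\Box$\\

\noindent
{\bf Example 3 -- A peak limit with a correlation constraint.} Let $|x_t|\le A$
and $\sum x_tx_{t-1}\le n\Gamma$, where $|\Gamma|<A^2/3$. For uniform $\mu$, we
have $\Psi_\mu=A(2\Phi-1)$. The left side of (\ref{feasible}) equals
$(2A^2/\pi)\arcsin(r/2)$, where $r=\bE\{G_1G_2\}$. Hence,
\begin{equation}
C(\Gamma,g)\ge\frac12\int\log\left[1+\frac{2A^2}{\pi e}S(f)g(f)\right]\dd f
\end{equation}
for every even density $S$ with
$\int S(f)\cos(2\pi f)\dd f<2\sin[\pi\Gamma/(2A^2)]$. No integral operator has
to be analyzed in order to evaluate this bound. $\Box$

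\section{Continuous-Time Channels}
\label{sec4}

In discrete time, the worst case is a channel that passes all frequencies. In
continuous time, there are always frequencies above those in use, and the
transmitter can send its distortion there. We now show how to exploit this under
arbitrary memoryless constraints.

\subsection{Martingale Power}

Let $\mu$ have mean $\bar x$ and finite variance. Let $B$ be a standard Brownian
motion with natural filtration $\{\calF_s\}$. A {\em representation} of $\mu$ is
a positive predictable process $\{\sigma_s,\ 0\le s\le r\}$, where $r<\infty$,
such that $\bE\int_0^r\sigma_s^2\dd s<\infty$, $\bE\log\sigma_s>-\infty$ for
a.e.\ $s$, and
\begin{equation}
\bar x+\int_0^r\sigma_s\dd B_s\sim\mu.
\end{equation}
The {\em martingale power} of $\mu$ is
\begin{equation}
\label{Pidef}
\Pi(\mu)\dfn\sup\int_0^r\exp\{\bE\log\sigma_s^2\}\dd s,
\end{equation}
where the supremum is over all representations (and is zero for a point mass).
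We set
\begin{equation}
\Pm(\bGamma)\dfn\sup\Pi(\mu),
\end{equation}
over all laws $\mu$ on $\calX$ with finite variance under which each $\phi_j$ is
integrable with mean smaller than $\Gamma_j$. We assume that such a law exists.

\begin{theorem}
\label{thm4}
In continuous time, for arbitrary memoryless constraints and every $g$,
\begin{equation}
C(\bGamma,g)\ge\CG(\Pm(\bGamma),g).
\end{equation}
That is, $P^\star(\bGamma)\ge\Pm(\bGamma)$.
\end{theorem}

We make two comments before the proof.\\

\noindent
1. {\em An explicit lower bound, and comparison with entropy power.} Every
non-degenerate $\mu$ has the representation of Bass \cite{Bass83}. It is obtained
from the martingale $\bE\{\Psi_\mu(B_1)|\calF_s\}$, and is given by
\begin{equation}
\label{bass}
\sigma_s=\int\frac{e^{-(z-B_s)^2/[2(1-s)]}}{\sqrt{2\pi(1-s)}}\dd\Psi_\mu(z),
\qquad 0\le s<1.
\end{equation}
This gives an explicit positive lower bound to $\Pi(\mu)$, even for a finite
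alphabet. Since $\sigma_s\ge\bE\{\Psi_\mu'(B_1)|\calF_s\}$, Jensen's inequality,
(\ref{logder}) and the It\^o isometry yield
\begin{equation}
N(\mu)\le\Pi(\mu)\le{\rm Var}(\mu).
\end{equation}
Equality on the left forces $\Psi_\mu$ to be affine, and hence $\mu$ to be
Gaussian. In particular, $\Pm(\bGamma)\ge\Pv(\bGamma)$ for regular
constraints.\\

\noindent
2. {\em Finding good representations.} Formal dynamic programming suggests the
choice $\sigma_s^2\propto1/w(1-s,\xi_s)$, where $\xi_s$ is the current value of
the martingale. Here $w(\tau,x)$ solves the logarithmic diffusion equation
$w_\tau=(\log w)_{xx}$, started from the second derivative of the Lagrangian
cost (compare \cite{GHPR}). This heuristic motivates the examples below. None of
our proofs depends on it, since every representation gives a valid bound.

\subsection{Proof of Theorem \ref{thm4}}

The idea is to let frequency play the role of martingale time. Carriers are added
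in increasing order of frequency. The envelope of each carrier is dictated by the
signal built so far, and its phase is chosen so that it disturbs only higher
frequencies.

We use the following classical fact \cite[Theorem 17.16]{Rudin}. If $a(t)>0$
belongs to $L^2[0,T]$ and $\log a$ is integrable, then there is an {\em outer
function}
\begin{equation}
\label{outer}
O(t)=\sum_{q\ge0}\hat O(q)e^{2\pi iqt/T},\quad\mbox{with}\quad
|O(t)|=a(t)\mbox{ a.e.},\qquad
\hat O(0)=\exp\left\{\frac1T\int_0^T\log a(t)\dd t\right\}.
\end{equation}
It is given by an explicit integral formula, and so it depends measurably on $a$.

\medskip\noindent
{\em Step 1: Normalization.} Fix a law $\mu$ as in the definition of $\Pm$, and a
representation of it. Let $P$ be the value of the integral in (\ref{Pidef}).
After the deterministic time change
$s\mapsto\int_0^s\exp\{\bE\log\sigma_u^2\}\dd u$, we may assume that
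\begin{equation}
r=P,\qquad \bE\log\sigma_s=0\quad\mbox{for a.e. }s.
\end{equation}
Write $\bar x+\int_0^P\sigma_s\dd B_s=\Xi(B)$, where $\Xi$ is a Borel function of
the path, which we may take to be $\calX$-valued. We may assume that $g$ is as in
Lemma \ref{lem3}. Since $g$ is bounded, it suffices to achieve the rate
$\frac12\int\log(1+Sg)$ for every even, continuous, compactly supported $S\ge0$
with $\int S=P$.

\medskip\noindent
{\em Step 2: Allocation of martingale time.} For $\ell\ge1$, put
\begin{equation}
\delta_\ell=\frac{P\,S(\ell/T)}{\sum_{q\ge1}S(q/T)}
=[1+o(1)]\frac{2S(\ell/T)}{T},\qquad
s_\ell=\delta_1+\cdots+\delta_\ell,\qquad s_0=0.
\end{equation}
From now on, $\ell$ ranges over the finitely many indices with $\delta_\ell>0$.
Define
\begin{equation}
a_\ell(B)=\bE\left\{\frac1{\delta_\ell}\int_{s_{\ell-1}}^{s_\ell}\sigma_s\dd s\
\bigg|\ \calF_{s_{\ell-1}}\right\}.
\end{equation}
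This is a square-integrable function of the path up to time $s_{\ell-1}$. By
Jensen's inequality,
\begin{equation}
\label{loga}
\bE\log a_\ell(B)\ge0.
\end{equation}
Let $\bar\sigma_s=a_\ell(B)$ for $s\in(s_{\ell-1},s_\ell]$. The map
$\sigma\mapsto\bar\sigma$ is an orthogonal projection, and the mesh of the
partition tends to zero as $T\to\infty$. We clearly have $\bar\sigma\to\sigma$ in
$L^2$ for bounded adapted step processes, and these are dense. Therefore,
\begin{equation}
\label{proj}
\bE\int_0^P(\sigma_s-\bar\sigma_s)^2\dd s\to0.
\end{equation}

\medskip\noindent
{\em Step 3: The input.} Let $W$ be a complex Brownian motion whose real and
imaginary parts are independent and standard. By induction on $\ell$, we
construct a jointly measurable family $\{B^t,\ 0\le t\le T\}$ of standard real
Brownian motions, all driven by $W$.

Suppose that the $B^t$ have been defined up to time $s_{\ell-1}$. By Fubini's
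theorem, the function $t\mapsto a_\ell(B^t)$ is almost surely in $L^2[0,T]$ and
has an integrable logarithm. Let $O_\ell$ be its outer function. Let
$\chi_\ell(t)=e^{2\pi i\ell t/T}O_\ell(t)/|O_\ell(t)|$, with $\chi_\ell(t)=1$
where this expression is undefined, and set
\begin{equation}
B^t_s=B^t_{s_{\ell-1}}+\re\left\{\chi_\ell(t)(W_s-W_{s_{\ell-1}})\right\},
\qquad s_{\ell-1}\le s\le s_\ell.
\end{equation}
The factor $\chi_\ell(t)$ has unit modulus and is determined by the past of $W$.
By rotational invariance, each $B^t$ remains a standard Brownian motion.

The input is $X(t)=\Xi(B^t)$. It has law exactly $\mu$ for every $t$, and so it
satisfies the assumptions of Lemma \ref{lem3}. With
$\Delta_\ell=W_{s_\ell}-W_{s_{\ell-1}}$, define also, for a.e.\ $t$,
\begin{equation}
\label{Xbar}
\bar X(t)=\bar x+\sum_\ell a_\ell(B^t)(B^t_{s_\ell}-B^t_{s_{\ell-1}})
=\bar x+\sum_\ell\re\left\{\Delta_\ell\,e^{2\pi i\ell t/T}O_\ell(t)\right\}.
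\end{equation}
The It\^o isometry and (\ref{proj}) give $\bE\|\bX-\bar{\bX}\|^2=o(T)$.

\medskip\noindent
{\em Step 4: The rate.} By (\ref{outer}), the $\ell$th term of (\ref{Xbar})
contains only harmonics whose index is at least $\ell$ in absolute value. Hence
the $\ell$th orthonormal Fourier coefficient of $H_\circ\bar{\bX}+\bZ$ is
\begin{equation}
Y_\ell=\tfrac12\sqrt{Tg(\ell/T)}\;\hat O_\ell(0)\,\Delta_\ell+U_\ell+Z_\ell.
\end{equation}
Here, $U_\ell$ and $\hat O_\ell(0)$ are determined by $W$ up to time
$s_{\ell-1}$. The variables $\Delta_\ell$ and $Z_\ell$ are circular Gaussian,
with variances $2\delta_\ell$ and $1$, and are independent of each other and of
that past. By the chain rule,
\begin{align}
\calI(H_\circ\bar{\bX})&\ge\sum_\ell
I(\Delta_\ell;Y_\ell\,|\,W_s,\ s\le s_{\ell-1})\nonumber\\
&=\sum_\ell\bE\log\left[1+\tfrac12T\delta_\ell\,g(\ell/T)\,
\hat O_\ell(0)^2\right]\nonumber\\
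&\ge\sum_\ell\log\left[1+\tfrac12T\delta_\ell\,g(\ell/T)\right].
\end{align}
The last step is Jensen's inequality for $\log(1+e^u)$, since
$\bE\log\hat O_\ell(0)=\bE\log a_\ell(B)\ge0$ by (\ref{outer}) and (\ref{loga}).
Divided by $T$, the last sum tends to
$\int_0^\infty\log(1+Sg)=\frac12\int\log(1+Sg)$. Lemma \ref{lem3} completes the
proof. $\Box$

\subsection{Tightness and More Examples}

Consider the single cost
\begin{equation}
\label{soft}
\phi(x)=-\log\cos\frac{\pi x}{2A},\qquad \calX=(-A,A).
\end{equation}
It is quadratic near the origin and diverges at $\pm A$. As its budget $\Gamma$
grows, the constraint moves from an average-power limit towards a peak limit. For
every $\Gamma$, Theorem \ref{thm4} is best possible.

\begin{theorem}
\label{thm5}
In continuous time, for the cost (\ref{soft}) and any $0<\Gamma<\infty$,
\begin{equation}
\label{softpower}
P^\star(\Gamma)=\Pm(\Gamma)=P_\Gamma\dfn
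\frac{4A^2}{\pi^2}\left(1-e^{-2\Gamma}\right).
\end{equation}
For the ideal low-pass channel, with $g=\gamma$ on $[-f_0,f_0]$ and $g=0$
elsewhere,
\begin{equation}
\label{lowpass}
C(\Gamma,g)=f_0\log\frac{\gamma P_\Gamma}{2f_0}+o(1),\qquad\gamma\to\infty.
\end{equation}
\end{theorem}

\noindent
{\em Proof.} Let $\xi_0=0$ and ${\rm d}\xi_s=\sigma_s\dd B_s$, where
$\sigma_s=\cos[\pi\xi_s/(2A)]$. Up to scaling and a time change, this is the
martingale of \cite{BB24}. It stays in $(-A,A)$, because its coefficient is
Lipschitz and vanishes at $\pm A$. By It\^o's formula,
\begin{equation}
{\rm d}\phi(\xi_s)=\frac{\pi^2}{8A^2}\dd s+
\frac{\pi}{2A}\sin\frac{\pi\xi_s}{2A}\dd B_s.
\end{equation}
Thus, $\bE\phi(\xi_s)=\pi^2s/(8A^2)$ and $\bE\log\sigma_s^2=-\pi^2s/(4A^2)$. Stop
at the time $r$ at which $\bE\phi(\xi_r)=\Gamma'<\Gamma$. The integral in
(\ref{Pidef}) is then $P_{\Gamma'}$. Hence $P^\star\ge\Pm\ge P_\Gamma$, and the
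lower bound in (\ref{lowpass}) follows. The upper bound in (\ref{lowpass}) is
proved in Appendix C, and it implies $P^\star\le P_\Gamma$. $\Box$\\

\noindent
{\bf Example 4 -- Example 1 revisited.} Let $|x(t)|\le A$, with average power at
most $P<A^2$. The cost (\ref{soft}) is a convex increasing function of $x^2$,
since its power series has non-negative coefficients. Therefore,
$\bE\phi(\xi_r)<\phi(\sqrt P)$ implies $\bE\xi_r^2<P$. The martingale above then
gives
\begin{equation}
P^\star\ge\max\left\{\lambda(A^2/P)P,\
\frac{4A^2}{\pi^2}\sin^2\frac{\pi\sqrt P}{2A}\right\}.
\end{equation}
For $P\ge A^2/3$, the first term is constant, at about $0.234A^2$. The second
term is about $0.251A^2$ at $P=A^2/3$, and it continues to grow with $P$.
$\Box$\\

\noindent
{\bf Example 5 -- The absolute value constraint revisited.} Let $\phi_1(x)=|x|$.
Fix $c>0$, write $\tau=1-s$, and let $\xi_0=0$ and
${\rm d}\xi_s=\sigma_s\dd B_s$ for $s\le r<1$, where
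\begin{equation}
\sigma_s^2=\frac{\xi_s^2+c^2\tau^2}{\tau}.
\end{equation}
This choice comes from a self-similar solution of the logarithmic diffusion
equation \cite{Rosenau95}. It\^o's formula shows that the two processes
\begin{equation}
\log\sigma_s^2\qquad\mbox{and}\qquad
\frac2\pi\left(c\tau+\xi_s\arctan\frac{\xi_s}{c\tau}\right)
\end{equation}
have no drift. Their stochastic integrands are square-integrable on $[0,r]$, so
both are martingales. The first gives $\bE\log\sigma_s^2=\log c^2$. The second
dominates $|\xi_s|$, and so $\bE|\xi_r|\le2c/\pi$. Letting $r\uparrow1$ and
$c\uparrow\pi\Gamma/2$, we obtain
\begin{equation}
P^\star(\Gamma)\ge\frac{\pi^2}{4}\Gamma^2.
\end{equation}
This exceeds the exact discrete-time value, $2e\Gamma^2/\pi$, by 1.54 dB. $\Box$

\section{Summary and Conclusion}
\label{sec5}

For regular memoryless constraints, the volume exponent studied in \cite{MS25}
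has an exact operational meaning. The quantity $e^{2v}/(2\pi e)$ is the largest
Gaussian power whose water-filling capacity can be matched on all the
discrete-time channels considered here. A companded Gaussian signal suffices to
match it. In continuous time, entropy power can be replaced by martingale power,
and the resulting bound is exact for the family (\ref{soft}).

Several questions remain open.
\begin{enumerate}
\item What is the continuous-time equivalent power for general constraints? Is
the ideal low-pass filter at high SNR always the worst case?
\item For sliding-window constraints, Theorem \ref{thm2} uses a memoryless
compander, and it need not attain the volume exponent. Can a nonlinearity with
memory close this gap?
\item For finite alphabets in discrete time, $J_\mu\equiv0$. What is the right
form of a water-filling bound in that case?
\item Do similar comparisons hold for multiple-access and broadcast channels with
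memory?
\end{enumerate}

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent
{\em Proof of Lemma \ref{lem3}.} For jointly distributed signals $\bU$ and $\bV$,
and for $0<\eta<1$, we claim that
\begin{equation}
\label{perturb}
\calI(\bU)\le\frac{\calI(\bV)}{1-\eta}+\frac{\bE\|\bU-\bV\|^2}{2\eta}.
\end{equation}
Indeed, $\bU+\bZ$ is the sum of $\bV+\sqrt{1-\eta}\,\bZ_1$ and
$\bU-\bV+\sqrt\eta\,\bZ_2$, where $\bZ_1$ and $\bZ_2$ are independent white
noises. Hence
$\calI(\bU)\le\calI(\bV/\sqrt{1-\eta})+\calI((\bU-\bV)/\sqrt\eta)$. The first
term is at most $\calI(\bV)/(1-\eta)$, since mutual information is concave in the
SNR \cite{GSV05}. The second term is at most half the mean energy of its
argument.

Fix $\epsilon>0$ and a large $T$, and let $\kappa$ be a bound on $\bE X(t)^2$.
Fill a duration $T_1\gg T$ with independent copies of $\bX$, truncating the last
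one, and call the result $\bX^{\rm c}$. Let $\bU$ be the concatenation of the
corresponding signals $H_\circ\bar{\bX}$ over the complete blocks. Then
$\calI(\bU)=\lfloor T_1/T\rfloor\calI(H_\circ\bar{\bX})$.

By Fej\'er's theorem, there is a filter $H'$ with an integrable, compactly
supported impulse response, whose frequency response is uniformly within
$\epsilon$ of $\sqrt g$. Replacing $H$ by $H'$, or $H_\circ$ by $H'_\circ$,
changes the output by a signal of mean energy at most $\epsilon^2\kappa T_1$. For
$H'$, linear convolution agrees with blockwise circular convolution, except
within a fixed distance from the ends of the blocks and on the truncated block.
Both outputs have bounded second moments there. Together with
$\bE\|\bX-\bar{\bX}\|^2=o(T)$, and since $\epsilon$ is arbitrary, this gives
\begin{equation}
\label{close}
\lim_{T\to\infty}\limsup_{T_1\to\infty}
\frac{\bE\|H\bX^{\rm c}-\bU\|^2}{T_1}=0.
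\end{equation}

Fix $T$ and let $T_1\to\infty$. By the law of large numbers, $\bX^{\rm c}$ is
admissible with probability tending to one, and $\|\bX^{\rm c}\|^2/T_1$ converges
in $L^1$. In particular, there is a fixed admissible signal of energy $O(T_1)$.
Send this signal whenever $\bX^{\rm c}$ is not admissible. This modifies the
input by a signal of mean energy $o(T_1)$, so (\ref{close}) continues to hold.
Now apply (\ref{perturb}), with $\bV$ being the noiseless output of the modified
input, and let $T_1\to\infty$, $T\to\infty$ and $\eta\to0$, in this order. $\Box$

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\noindent
{\em Proof of (\ref{maxent}) and of the converse part of Theorem \ref{thm1}.} Let
$v_0$ be the supremum of $h(\mu)$ over the laws in (c). It is finite by (b). The
typical sequences of any such law are admissible, and so the lower exponential
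growth rate of the volume is at least $v_0$.

Entropy is concave, and (c) is Slater's condition. Hence there is a vector
$\btheta\ge0$ such that
$h(\mu)+\btheta\cdot(\bGamma-\int\bphi\dd\mu)\le v_0$ for all compactly supported
$\mu$ on $\calX$, where $\bphi=(\phi_1,\ldots,\phi_k)$. Take $\mu$ proportional
to $e^{-\btheta\cdot\bphi}$ on $\calX\cap[-r,r]$, and let $r\to\infty$. This
gives
\begin{equation}
\label{dual}
\btheta\cdot\bGamma+\log\int_{\calX}e^{-\btheta\cdot\bphi(x)}\dd x\le v_0.
\end{equation}
The indicator of the admissible set is at most
$\exp\{\btheta\cdot[n\bGamma-\sum_t\bphi(x_t)]\}$ on $\calX^n$. Its volume is
therefore at most $e^{nv_0}$. Thus $v(\bGamma)=v_0$, which is (\ref{maxent}).

For $\epsilon>0$ and $a\ge1$, let $\varphi=\btheta\cdot\bphi+\epsilon\phi_1$ and
\begin{equation}
\varphi_a(y)=\inf_{x\in\calX}\{\varphi(x)+a|y-x|\}.
\end{equation}
By (a), as $a\to\infty$, the function $\varphi_a$ increases to $\varphi$ on
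$\calX$ and to $\infty$ elsewhere. By (a) and (b), $e^{-\varphi_1}$ is
integrable. Hence $\int_{\reals}e^{-\varphi_a}\to\int_{\calX}e^{-\varphi}$.

For $g\equiv\gamma$, write the channel as $Y_t=X_t+Z_t/\sqrt\gamma$. The
non-negativity of relative entropy gives
\begin{equation}
h(Y_t)\le\bE\varphi_a(Y_t)+\log\int e^{-\varphi_a}
\le\bE\varphi(X_t)+\frac{a}{\sqrt\gamma}+\log\int e^{-\varphi_a}.
\end{equation}
Summing over $t$ and using the constraints, we obtain
\begin{equation}
C(\bGamma,g)-\frac12\log\frac{\gamma}{2\pi e}\le
\btheta\cdot\bGamma+\epsilon\Gamma_1+\frac{a}{\sqrt\gamma}
+\log\int e^{-\varphi_a}.
\end{equation}
Let $\gamma\to\infty$, then $a\to\infty$, and then $\epsilon\to0$. By
(\ref{dual}), the limit of the right side is at most $v(\bGamma)$. Together with
(\ref{main}), this proves the remaining assertions of the theorem. $\Box$

\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}
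\setcounter{equation}{0}

\noindent
{\em Proof of the upper bound in (\ref{lowpass}).} We bound the volume of a set
of Fourier coefficients. You and Kahn \cite{YK02} used a calculation of this kind
for non-negative signals.

\medskip\noindent
{\em Step 1: Reduction to finitely many coefficients.} Fix $0<\delta<1$. Extend
an admissible input $x$ by zero to the interval $[-\delta T,(1+\delta)T]$, of
length $T'=(1+2\delta)T$. Write $x=\sum_\ell c_\ell e^{2\pi i\ell t/T'}$ on this
interval, so that $|c_\ell|\le A$. Put $n=\lceil(1+\delta)f_0T'\rceil$ and
$d=2n+1$. Let $x_n$ be the partial sum over $|\ell|\le n$. Its coordinates in the
real orthonormal Fourier basis form the vector
\begin{equation}
\bv=\left(\sqrt{T'}c_0,\sqrt{2T'}c_1,\ldots,\sqrt{2T'}c_n\right)
\in\reals\times\mathbb{C}^n=\reals^d.
\end{equation}
Let $\calK$ be the set of all such vectors that arise from $(-A,A)$-valued
signals on the extended interval with average cost at most $\Gamma$. This set is
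convex, and it contains the vector of every admissible input.

Let $w(t)=w_0(t/T)$, where $0\le w_0\le1$ is smooth, equals one on $[0,1]$, and
is supported in $[-\delta,1+\delta]$. Then $x=wx$ and
$|\hat w(f)|\le{\rm const}\cdot T(T|f|)^{-4}$. For $|f|\le f_0$, the Fourier
transform of $x-wx_n$ is therefore bounded by
\begin{equation}
A\sum_{|\ell|>n}|\hat w(f-\ell/T')|=O(T^{-2}).
\end{equation}
The linear map $\bv\mapsto H(wx_n)$ has norm at most $\sqrt\gamma$. By data
processing and (\ref{perturb}) with $\eta=1/T$, every admissible random input,
with coefficient vector $\bV$, satisfies
\begin{equation}
\label{finite}
\calI(H\bX)\le\frac{\calI(\sqrt\gamma\,\bV)}{1-1/T}+o(1),\qquad T\to\infty.
\end{equation}

\medskip\noindent
{\em Step 2: The volume of $\calK$.} We recall two facts
\cite[Sections 1.3 and 2.7]{Simon}. Let $u(z)=\sum_{\ell\ge0}u_\ell z^\ell$ be
analytic in the unit disc, bounded by one, and not a finite Blaschke product. It
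has Schur parameters $\alpha_0,\alpha_1,\ldots$ in the open unit disc. With
$\omega_\ell=\prod_{q=0}^\ell(1-|\alpha_q|^2)$,
\begin{equation}
\label{schur}
u_\ell=\omega_{\ell-1}\alpha_\ell+
(\mbox{a polynomial in }\alpha_q,\bar\alpha_q,\ q<\ell),\qquad
\lim_{\ell\to\infty}\log\omega_\ell=\langle\log(1-|u|^2)\rangle,
\end{equation}
where $\langle\cdot\rangle$ denotes the average over the unit circle.

For a signal $x$ as in the definition of $\calK$, the function
$F(z)=c_0+2\sum_{\ell\ge1}c_\ell z^\ell$ maps the disc into the strip
$|\re\,F|<A$, and its real part has boundary values $x$. Thus,
$u=\tan[\pi F/(4A)]$ maps the disc into itself, and $u_0$ is real. On the circle,
\begin{equation}
1-|u|^2=|1+u^2|\cos\frac{\pi x}{2A}.
\end{equation}
By subharmonicity, $\langle\log|1+u^2|\rangle\ge\log(1+u_0^2)\ge0$. It follows
that $\langle\log(1-|u|^2)\rangle\ge-\Gamma$. Hence (\ref{schur}) applies, and
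$\omega_n\ge e^{-\Gamma}$.

Fix $c_0$. The map $(c_1,\ldots,c_n)\mapsto(u_1,\ldots,u_n)$ is triangular, with
diagonal derivatives $\pi(1+u_0^2)/(2A)\ge\pi/(2A)$. By (\ref{schur}), given the
earlier parameters, the area element of $u_\ell$ integrated over the phase of
$\alpha_\ell$ is
$\pi\omega_{\ell-1}^2\dd|\alpha_\ell|^2=\pi\omega_{\ell-1}|{\rm d}\omega_\ell|$.
The vectors $(u_1,\ldots,u_n)$ therefore occupy a volume of at most
\begin{equation}
\pi^n\int_{1\ge\omega_1\ge\cdots\ge\omega_n\ge e^{-\Gamma}}
\omega_1\cdots\omega_{n-1}\dd\omega_1\cdots{\rm d}\omega_n
\le\frac{\pi^n}{(n-1)!}\left(\frac{1-e^{-2\Gamma}}{2}\right)^{n-1}.
\end{equation}
Multiply by $(2A/\pi)^{2n}(2T')^n$, integrate over the first coordinate of $\bv$,
and use Stirling's formula. The result is
\begin{equation}
\label{vol}
\log{\rm Vol}\{\calK\}\le n\log\frac{\pi eP_\Gamma T'}{n}+O(\log n).
\end{equation}

\medskip\noindent
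{\em Step 3: The noise.} Divide the extended interval into $d$ equal cells. The
map from the $d$ values of a step function to its vector $\bv$ is diagonalized by
the discrete Fourier transform, and its singular values are at least
$(2/\pi)\sqrt{T'/d}$. The noise vector $\bZ/\sqrt\gamma$ is thus the image of a
step function whose values are zero-mean Gaussian variables, with variances
$O(1/\gamma)$ uniformly in $\delta$ and in large $T$.

Let $a_0>0$ satisfy $\phi(a_0)=\Gamma$, and fix $\epsilon>0$. Round the $d$ values
to the nearest multiples of $\epsilon a_0$. The rounded vector has entropy at most
$d\cdot e_\epsilon(\gamma)$, where $e_\epsilon(\gamma)\to0$ as $\gamma\to\infty$.
The image of the rounding error lies in $\epsilon\calK$. Given the rounded
vector, $\bV+\bZ/\sqrt\gamma$ therefore lies in a fixed translate of
$(1+\epsilon)\calK$. Consequently,
\begin{equation}
\calI(\sqrt\gamma\,\bV)\le\log{\rm Vol}\{\calK\}
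+d[\epsilon+e_\epsilon(\gamma)]-\frac d2\log\frac{2\pi e}{\gamma}.
\end{equation}
Combine this with (\ref{finite}) and (\ref{vol}), and let $T\to\infty$ and then
$\delta\to0$. We obtain
\begin{equation}
C(\Gamma,g)\le f_0\log\frac{\gamma P_\Gamma}{2f_0}
+2f_0[\epsilon+e_\epsilon(\gamma)].
\end{equation}
Since $\epsilon$ is arbitrary, the proof is complete. $\Box$

\begin{thebibliography}{99}

\bibitem{AC22}
E. Aras and T. A. Courtade, ``Entropy inequalities and Gaussian comparisons,''
arXiv preprint, 2022.

\bibitem{BB24}
J. Backhoff-Veraguas and M. Beiglb\"ock, ``The most exciting game,''
{\em Electron. Commun. Probab.}, vol.\ 29, 2024.

\bibitem{Ball91}
K. Ball, ``Shadows of convex bodies,'' {\em Trans. Amer. Math. Soc.}, vol.\ 327,
pp.\ 891--901, 1991.

\bibitem{Barthe98}
F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,''
{\em Invent. Math.}, vol.\ 134, pp.\ 335--361, 1998.

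\bibitem{Bass83}
R. F. Bass, ``Skorokhod imbedding via stochastic integrals,'' in
{\em S\'eminaire de Probabilit\'es XVII}, Springer, 1983.

\bibitem{Bhatia}
R. Bhatia, {\em Matrix Analysis}, Springer, 1997.

\bibitem{DGPS19}
A. Dytso, M. Goldenbaum, H. V. Poor, and S. Shamai, ``Amplitude constrained MIMO
channels: properties of optimal input distributions and bounds on the
capacity,'' {\em Entropy}, vol.\ 21, no.\ 2, 2019.

\bibitem{Fremlin}
D. H. Fremlin, {\em Measure Theory, Volume 2}, Torres Fremlin, 2001.

\bibitem{Gallager68}
R. G. Gallager, {\em Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{GSV05}
D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square
error in Gaussian channels,'' {\em IEEE Trans. Inform. Theory}, vol.\ 51,
no.\ 4, 2005.

\bibitem{GHPR}
G. Guo, S. D. Howison, D. Possama\"i, and C. Reisinger, ``Randomness and early
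termination: what makes a game exciting?'' arXiv preprint, 2023.

\bibitem{HM88}
W. Hirt and J. L. Massey, ``Capacity of the discrete-time Gaussian channel with
intersymbol interference,'' {\em IEEE Trans. Inform. Theory}, vol.\ 34, no.\ 3,
1988.

\bibitem{MKS26}
M. Mahvari, G. Kramer, and S. Shamai, ``Probabilistic temporal shaping for
level-constrained signaling on bandlimited additive white Gaussian noise
channels,'' arXiv:2608.08044, 2026.

\bibitem{MS25}
N. Merhav and S. Shamai, ``Volume-based lower bounds to the capacity of the
Gaussian channel under pointwise additive input constraints,''
arXiv:2510.04095, 2025.

\bibitem{OWZ88}
L. H. Ozarow, A. D. Wyner, and J. Ziv, ``Achievable rates for a constrained
Gaussian channel,'' {\em IEEE Trans. Inform. Theory}, vol.\ 34, no.\ 3, 1988.

\bibitem{PMS23}
M. Peleg, T. Michaeli, and S. Shamai, ``On information rates over a binary-input
filtered Gaussian channel,'' {\em IEEE Open J. Commun. Soc.}, vol.\ 4, 2023.

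\bibitem{Rioul17}
O. Rioul, ``Yet another proof of the entropy power inequality,''
{\em IEEE Trans. Inform. Theory}, vol.\ 63, no.\ 6, 2017.

\bibitem{RZ19}
O. Rioul and R. Zamir, ``Equality in the matrix entropy-power inequality and
blind separation of real and complex sources,'' in {\em Proc. IEEE ISIT}, 2019.

\bibitem{Rosenau95}
P. Rosenau, ``Fast and superfast diffusion processes,'' {\em Phys. Rev. Lett.},
vol.\ 74, pp.\ 1056--1059, 1995.

\bibitem{Rudin}
W. Rudin, {\em Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.

\bibitem{SOW91}
S. Shamai, L. H. Ozarow, and A. D. Wyner, ``Information rates for a
discrete-time Gaussian channel with intersymbol interference and stationary
inputs,'' {\em IEEE Trans. Inform. Theory}, vol.\ 37, no.\ 6, 1991.

\bibitem{Simon}
B. Simon, {\em Orthogonal Polynomials on the Unit Circle, Part 1}, American
Mathematical Society, 2005.

\bibitem{Smith71}
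J. G. Smith, ``The information capacity of amplitude- and variance-constrained
scalar Gaussian channels,'' {\em Information and Control}, vol.\ 18,
pp.\ 203--219, 1971.

\bibitem{YK02}
R. You and J. M. Kahn, ``Upper-bounding the capacity of optical IM/DD channels
with multiple-subcarrier modulation and fixed bias using trigonometric moment
space method,'' {\em IEEE Trans. Inform. Theory}, vol.\ 48, no.\ 2, 2002.

\bibitem{ZF93}
R. Zamir and M. Feder, ``A generalization of the entropy power inequality with
applications,'' {\em IEEE Trans. Inform. Theory}, vol.\ 39, no.\ 5, 1993.

\end{thebibliography}

\end{document}
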